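# Testing OBDD Width with a Gap: A Tight Tradeoff Between Queries and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Ordered Binary Decision Diagram (OBDD) of width $W$ is a one-pass algorithm with $\log W$ bits of memory. Testing whether a function of $n$ variables has an OBDD of a given constant width can require $\Omega(n)$ queries. We ask whether this difficulty is only a matter of determining the width exactly. How many queries are needed to distinguish functions of constant width $w$ from functions that are far from having a much larger width $W$?

For every constant $w\ge4$, and a fixed order of the variables, the answer is $\Theta(n/\log W)$. This holds from $W=w$ up to exponentially large $W$. The upper bound has one-sided error, and the lower bound holds for adaptive algorithms with two-sided error. For $w=3$ we determine the complexity up to a factor of $O(\sqrt{\log W})$. For $w=2$ the dependence on $n$ disappears once $W\ge \mathrm{poly}(1/\epsilon)$, where $\epsilon$ is the distance parameter, even if the order is unknown.

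The main lower bound hides a completely random function inside a random permutation program of width 4. Its analysis combines an information argument with a finite version of relative property (T).

## 1 Introduction

A property testing algorithm [17, 10] makes few queries to an object, and must tell objects that have a property from objects that are far from having it. When the property is that of having a small representation, a second relaxation is natural: the algorithm need only reject functions that are far from having a considerably larger representation [15]. A lower bound that does not survive this relaxation shows that the exact size is hard to determine. It does not show that simple functions are hard to tell from complicated ones.

Ron and Tsur [16] initiated the study of testing computability by OBDDs. For width 2 and a constant distance parameter, they proved that $\tilde\Theta(\log n)$ queries are necessary and sufficient when the order of the variables is fixed, and that $\Omega(n)$ queries are necessary when it is not. In both of their lower bounds, the functions that must be rejected have width 4. These bounds therefore leave open whether a few queries suffice to tell constant width from, say, width $n^{100}$. We study this question, which to our knowledge has not been considered before.

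### 1.1 Our Results

A *$(w,W)$-tester* accepts functions that have an OBDD of width $w$, and rejects functions that are $\epsilon$-far from every OBDD of width $W$. The order of the variables is $x_1,\dots,x_n$ unless stated otherwise. The table gives our bounds on its query complexity. In the last two rows $w$ and $\epsilon$ are constants, and $w\le W\le 2^{n/20}$.

| Width | Upper bound | Lower bound |
|---|---|---|
| $w=2$, $\ W\ge(26/\epsilon)^{12}$ | $\tilde O(1/\epsilon^3)$ | |
| $w=3$, $\ \epsilon<1/3$ | $O(n/\log W)$ | $\Omega\big(n/\log^{3/2}W+\sqrt{n/\log W}\big)$ |
| $w\ge4$, $\ \epsilon<1/2$ | $O(n/\log W)$ | $\Omega(n/\log W)$ |

The last row is our main result (Theorems 3.1 and 5.1). It says that the number of queries, multiplied by the amount of memory that the tester certifies to be sufficient, is $\Theta(n)$. For example, telling width 4 from functions far from width $n^{100}$ takes $\Theta(n/\log n)$ queries. Telling it from functions far from width $2^{\sqrt n}$ takes $\Theta(\sqrt n)$ queries. The lower bound holds even if the functions to be rejected are far from width $W$ in *every* order, and far from all Boolean circuits of size $W$.

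The other rows (Theorems 4.1 and 5.2) show where this behavior begins. At width 2, a constant gap removes both lower bounds of [16]. At every constant width $w\ge3$, a constant number of queries suffices only when $W=2^{\Omega(n)}$.

We do not know the exact complexity for $w=3$ and general $W$. We have also not optimized the dependence of the upper bound on $w$, which is exponential.

### 1.2 Techniques

#### 1.2.1 The Upper Bounds

We split the variables into blocks of length about $\log W$. An OBDD of width $W$ can store a whole block, so only the boundaries between blocks matter. We show that the distance to width $W$ is at most twice the sum, over the boundaries, of the distance to having $w$ prefix classes at that boundary.

This sum may be spread thinly, so that examining any one boundary thoroughly would exhaust our queries. We give a procedure that makes a constant expected number of queries and rejects with probability proportional to the distance at the boundary, however small that distance is.

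For width 2 we use the fact that a function of width 2 is almost invariant under a noticeable fraction of all shifts of its input. Conversely, every function with this property is close to a function of few parities.

#### 1.2.2 The Lower Bounds

We again use $m=\Theta(n/\log W)$ blocks. Each block applies to the current state a permutation that depends on the bits of the block in a simple, randomly chosen way. To get a function that must be rejected, we insert a complicated operation into one random block.

Consider the vector of states reached by all $q$ queries just before a typical block. The answers reveal only $O(q/m)$ bits about this block. Since the program can be run both forwards and backwards, it follows that the joint distribution of the answers and the state vector is almost invariant under the simple operations. If it is also almost invariant under the complicated operation, then the insertion goes unnoticed.

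The difficulty is to pass from the simple operations to the complicated one without loss. Writing a random operation as a product of simple ones would lose a factor exponential in the block length. We show that with four states the loss is an absolute constant.

### 1.3 Additional related work

Goldreich [9] proved an $\Omega(\sqrt n)$ lower bound for testing width 4. Brody, Matulef and Wu [4], using the communication method of [3], proved an $\Omega(n)$ bound for every constant $w\ge4$. These results concern $W=w$, which is one endpoint of our tradeoff. Bury [6] showed that 4-wise independent functions need OBDDs of exponential size, so such independence cannot be used to prove lower bounds at constant width. Mixing in powers of a group was used for communication lower bounds by Gowers and Viola [12].

Several of our tools come from earlier work. Searching for inequivalent prefixes is the idea behind Angluin's learning algorithm [1] and the procedure Count-equiv-classes of [16]; what we add is the stopping rule. Claim 4.1 is a form of the observation in [16] that blocking variables reduce influence. Testers for being a function of few parities were given in [11]. The direct-sum and cut-and-paste steps in Claim 5.1 are modeled on Bar-Yossef et al. [2].

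Claim 5.3 is a finite form of relative property (T) for the pair $(\mathrm{EL}_2(R)\ltimes R^2,R^2)$. Quantitative versions of that property are due to Burger [5], Shalom [18] and Kassabov [14], and we follow their strategy of studying the action on characters. For a ring with $b$ generators, Kassabov's Kazhdan constant is of order $1/\sqrt b$. We need a constant independent of $b$. We obtain it by using all linear forms in the generators, a device that appears in the work of Ershov and Jaikin-Zapirain [8]. Our proof is elementary and does not rely on these results.

### 1.4 Organization

Section 2 contains definitions and a structural claim. Section 3 gives the algorithm for general $w$, and Section 4 gives the algorithm for width 2. Section 5 contains the lower bounds.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

We write $\log$ for the base-2 logarithm. Random choices are uniform unless stated otherwise. For Boolean functions $f,h$ let $d(f,h)=\Pr_x[f(x)\ne h(x)]$. A function is *$\epsilon$-far* from a class if its distance to every member exceeds $\epsilon$.

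**Definition 2.1** *An* OBDD of width $w$ *consists of a set $\Sigma$ of at most $w$ states, an initial state $s_0$, maps $\delta_i:\Sigma\times\{0,1\}\to\Sigma$ for $i\in[n]$, and a set of accepting states. On input $x$ it computes $s_i=\delta_i(s_{i-1},x_i)$, and outputs 1 if and only if $s_n$ is accepting. We denote the class of functions so computed by $\mathcal B_w$.*

OBDDs with other orders of the variables are defined in the same way. Fixing some variables does not increase the width.

**Definition 2.2** *A* $(w,W)$-tester *is given $0<\epsilon<1$ and oracle access to $f:\{0,1\}^n\to\{0,1\}$. It accepts with probability at least $2/3$ if $f\in\mathcal B_w$, and rejects with probability at least $2/3$ if $f$ is $\epsilon$-far from $\mathcal B_W$. It has* one-sided error *if it always accepts every $f\in\mathcal B_w$.*

In Section 4 we use Chang's lemma in the following form.

**Theorem 2.1 ([7, 13])** *Let $A\subseteq\mathbb F_2^n$ have density $\alpha>0$, and let $\rho>0$. The vectors $a$ with $|\mathbb E_{y\in A}(-1)^{a\cdot y}|>\rho$ span a space of dimension at most $2\rho^{-2}\ln(1/\alpha)$.*

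### 2.2 Properties of OBDDs

**Definition 2.3** *Fix $f$ and $w\ge2$. For $0<i<n$, the* matrix of $f$ at cut $i$ *has a row for each $u\in\{0,1\}^i$, a column for each $v\in\{0,1\}^{n-i}$, and entries $f(uv)$. Let $e_i$ be the least fraction of its entries that must be changed to obtain a matrix with at most $w$ distinct rows.*

If $f\in\mathcal B_w$, then $e_i=0$ for all $i$. The next claim is a robust converse.

**Claim 2.1** *Let $b\ge1$ and $m=\lceil n/b\rceil$. There is a function $h\in\mathcal B_{w2^{b-1}}$ with $d(f,h)\le2\sum_{j=1}^{m-1}e_{jb}$.*

**Proof:** Write $x=x^{(1)}\cdots x^{(m)}$, where all blocks but the last have length $b$. For each $j<m$ fix a matrix $M_j$ attaining $e_{jb}$. Equality of its rows partitions $\{0,1\}^{jb}$ into at most $w$ classes. Choose a random representative of every class, independently for all classes and all $j$.

Let $u_1=x^{(1)}$. For $j<m$, let $u_j'$ be the representative of the class of $u_j$, and let $u_{j+1}=u_j'x^{(j+1)}$. Define $h(x)=f(u_m)$. To compute $h$ it suffices to store a class and at most $b-1$ bits of the current block, so $h\in\mathcal B_{w2^{b-1}}$.

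Now let both $x$ and the representatives be random, and put $v_j=x^{(j+1)}\cdots x^{(m)}$. Given $u_j$, the string $u'_j$ is uniform in the class of $u_j$. By induction, each of $u_j$ and $u_j'$ is therefore uniform and independent of $v_j$.

If $h(x)\ne f(x)$, then $f(u_jv_j)\ne f(u'_jv_j)$ for some $j$. Since $M_j(u_j,v_j)=M_j(u_j',v_j)$, one of these two entries is a changed entry of $M_j$. For each $j$ this has probability at most $2e_{jb}$. Hence some choice of representatives satisfies the claim. ■

## 3 A Testing Algorithm for Every Width

### 3.1 The Testing Algorithm

The algorithm, given in Figure 1, looks for $w+1$ distinct rows at one of the block boundaries. It uses a procedure **Test-cut**, described below, that makes at most $2w^2$ queries in expectation.

> **Test-width**
>
> Input: Oracle access to $f$; widths $w\le W$; distance parameter $\epsilon$.
>
> 1. Let $b=1+\lfloor\log(W/w)\rfloor$, $\ m=\lceil n/b\rceil$ and $r=\lceil2^{w+2}/\epsilon\rceil$.
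> 2. For each $j=1,\dots,m-1$, run **Test-cut**$(jb)$ independently $r$ times. If the total number of queries is about to exceed $20w^2r(m-1)$, stop and accept.
> 3. Reject if some run rejected. Otherwise accept.

Figure 1: Algorithm Test-width.

**Theorem 3.1** *For all $2\le w\le W$,* **Test-width** *is a one-sided error $(w,W)$-tester that makes*
$$O\left(\frac{w^22^w\,n}{\epsilon\,(1+\log(W/w))}\right)$$
*queries. For constant $w$ and $\epsilon$ this is $O(n/\log W)$.*

### 3.2 Building Blocks

Fix a cut $i$. At the start of stage $k$, the procedure holds rows $u_1,\dots,u_k$ and a set $V_k$ of at most $k-1$ columns on which these rows are pairwise distinct. Define
$$B_k=\{(u,v):\text{ row }u\text{ differs from each of }u_1,\dots,u_k\text{ on }V_k\cup\{v\}\}.$$
A pair in $B_k$ supplies a new row. The question is how long to search for one, since $B_k$ may be tiny or empty. The procedure uses an earlier set $B_j$ as a clock. It can thus search for a long time only after an unlikely event has already occurred.

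> **Test-cut**$(i)$
>
> 1. Let $u_1=0^i$ and $V_1=\emptyset$. Let $A$ be the set of all pairs $(u,v)$.
> 2. For $k=1,\dots,w$:
>    - (a) Draw random pairs until a pair $(u,v)\in A\cup B_k$ appears.
>    - (b) If $(u,v)\notin B_k$, accept.
>    - (c) Let $u_{k+1}=u$ and $V_{k+1}=V_k\cup\{v\}$.
>    - (d) With probability $1/2$, replace $A$ by $B_k$.
> 3. Reject.

Figure 2: Procedure Test-cut.

For each pair drawn in stage $k$, we query row $u$ on $V_k\cup\{v\}$ and the rows $u_1,\dots,u_k$ on $v$. These at most $2w$ queries determine membership in all of $B_1,\dots,B_k$, and hence in $A$.

**Claim 3.1** *In every stage $k\le w$, the density of $B_k$ is at least $e_i$.*

**Proof:** Replace each row $u$ by the row $u_j$ that agrees with it on $V_k$, or by $u_1$ if there is none. The resulting matrix has at most $w$ distinct rows, and every changed entry lies in $B_k$. ■

**Claim 3.2** **Test-cut**$(i)$ *makes at most $2w^2$ queries in expectation. It never rejects if $e_i=0$, and it rejects with probability at least $2^{-w}e_i$.*

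**Proof:** A rejection exhibits $w+1$ distinct rows, so it is impossible when $e_i=0$.

Regard Step 3 as stage $w+1$. Let $\Phi_k$ be the reciprocal of the density of $A$ at the start of stage $k$, and let $\Phi_k=0$ if that stage is not reached. The set $A$ is never empty, and $\Phi_1=1$.

Condition on a history that reaches stage $k\le w$. Let $a,p,s$ be the densities of $A$, $B_k$ and $A\cup B_k$. The expected number of pairs drawn in this stage is $1/s\le\Phi_k$. If $p=0$, then $\Phi_{k+1}=0$. Otherwise the conditional expectation of $\Phi_{k+1}$ is
$$\frac ps\cdot\frac12\left(\frac1a+\frac1p\right)=\frac{a+p}{2s}\,\Phi_k\ \in\ \left[\frac{\Phi_k}2,\ \Phi_k\right],\tag{1}$$
because $s\le a+p\le2s$. Thus $\mathbb E\Phi_k\le1$ for all $k$, and at most $w$ pairs are drawn in expectation.

If $e_i>0$, then Claim 3.1 shows that $p>0$ in every stage, so (1) gives $\mathbb E\Phi_{w+1}\ge2^{-w}$. The same claim gives $\Phi_{w+1}\le1/e_i$. Hence stage $w+1$ is reached with probability at least $2^{-w}e_i$. ■

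### 3.3 Completing the Proof

**Proof of Theorem 3.1:** Step 2 enforces the query bound, and by Claim 3.2 functions in $\mathcal B_w$ are never rejected.

Let $f$ be $\epsilon$-far from $\mathcal B_W$. Since $w2^{b-1}\le W$, Claim 2.1 gives $\sum_je_{jb}>\epsilon/2$. Without the limit on queries, the probability that no run rejects is at most $\exp(-r2^{-w}\epsilon/2)\le e^{-2}$. By Markov's inequality, the limit is exceeded with probability at most $1/10$. The sum of these probabilities is less than $1/3$. ■

## 4 A Constant-Query Algorithm for Width Two

**Theorem 4.1** *Let $W\ge(26/\epsilon)^{12}$. There is a non-adaptive $(2,W)$-tester that makes $O(\epsilon^{-3}\log(2/\epsilon))$ queries. It accepts, with probability at least $2/3$, every function that has width 2 in some order of the variables.*

We identify $\{0,1\}$ with $\mathbb F_2$, and let $\Delta_f(y)=\Pr_x[f(x+y)\ne f(x)]$.

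**Claim 4.1** *If $f$ has width 2 in some order, then for every $k\ge0$ there is a subspace $H$ of codimension at most $2k$ on which $\Delta_f\le2^{-k}$.*

**Proof:** We use induction on $k$, the case $k=0$ being trivial. Rename the variables so that the order is $x_1,\dots,x_n$. We may take the states in $\mathbb F_2$, with $f=s_n$ and $s_i=\alpha_i(x_i)s_{i-1}+\beta_i(x_i)$. If every $\alpha_i$ is identically 1, then $f$ is affine, and we let $H$ be the kernel of its linear part.

Otherwise let $i$ be the last index with $\alpha_i\not\equiv1$. Then $f=\alpha_i(x_i)f'+\ell$, where $\ell$ is affine and $f'=s_{i-1}$ is a width-2 function of $x_1,\dots,x_{i-1}$. Let $H'$ be the subspace for $f'$ and $k-1$, and let
$$H=\{y\in H':\ y_i=0,\ \ell(y)=\ell(0)\}.$$
For $y\in H$ we have $\Delta_f(y)=\Pr[\alpha_i(x_i)=1]\cdot\Delta_{f'}(y)\le2^{-k}$. ■

**Claim 4.2** *If $f$ is $\epsilon$-far from $\mathcal B_W$, then the set $A=\{y:\Delta_f(y)\le\epsilon/2\}$ has density $\alpha<W^{-1/6}$.*

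**Proof:** Note that $0\in A$. Let $F=(-1)^f$, so that $\Delta_f(y)=\frac12\sum_a\hat F(a)^2(1-(-1)^{a\cdot y})$. Let $L$ be the span of the vectors $a$ with $\mathbb E_{y\in A}(-1)^{a\cdot y}>1/2$. Averaging over $y\in A$ gives $\sum_{a\notin L}\hat F(a)^2\le2\epsilon$.

Let $G$ be the conditional expectation of $F$ given the parities $a\cdot x$ for $a\in L$. Then
$$\mathbb E[F\,\mathrm{sgn}(G)]=\mathbb E|G|\ge\mathbb EG^2\ge1-2\epsilon.$$
So $f$ is within distance $\epsilon$ of a function of $\dim L$ parities. Such a function has width at most $2^{\dim L}$. By Theorem 2.1, $W<2^{\dim L}\le2^{8\ln(1/\alpha)}\le\alpha^{-6}$. ■

**Proof of Theorem 4.1:** Draw $r=\lceil128/\epsilon^2\rceil$ random shifts $y$. For each one, use $O(\epsilon^{-1}\log r)$ samples to distinguish $\Delta_f(y)\le\epsilon/4$ from $\Delta_f(y)>\epsilon/2$, with error probability at most $1/(10r)$. Accept if some shift is reported to be of the first kind.

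If $f$ has width 2, apply Claim 4.1 with $k=\lceil\log(4/\epsilon)\rceil$. At least an $\epsilon^2/64$ fraction of the shifts are of the first kind, so the algorithm errs with probability at most $e^{-2}+1/10$. If $f$ is $\epsilon$-far from $\mathcal B_W$, then by Claim 4.2 it errs with probability at most $rW^{-1/6}+1/10\le3/10$. ■

## 5 Lower Bounds

Let $\mathcal C_W$ be the class of functions that have either a width-$W$ OBDD in some order or a circuit with at most $W$ gates of fan-in 2. This class contains $\mathcal B_W$ and is closed under fixing variables.

Both theorems below apply to adaptive algorithms with two-sided error. In both, $\epsilon>0$ is constant, $n$ is sufficiently large, and $W\le2^{n/20}$.

**Theorem 5.1** *Let $\epsilon<1/2$ and $W\ge4$. Distinguishing functions in $\mathcal B_4$ from functions that are $\epsilon$-far from $\mathcal C_W$ requires $\Omega(n/\log W)$ queries.*

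**Theorem 5.2** *Let $\epsilon<1/3$ and $W\ge3$.*

1. *Distinguishing functions in $\mathcal B_3$ from functions that are $\epsilon$-far from $\mathcal C_W$ requires $\Omega(\sqrt{n/\log W})$ queries.*
2. *Every $(3,W)$-tester makes $\Omega(n/\log^{3/2}W)$ queries.*

Theorems 3.1 and 5.1 together give our main result.

**Corollary 5.3** *For constant $w\ge4$ and $0<\epsilon<1/2$, and all $w\le W\le2^{n/20}$, the query complexity of $(w,W)$-testing is $\Theta(n/\log W)$.*

### 5.1 Hiding a Block

Let the set of states $\Sigma$ be $\mathbb F_2^2$ or $\mathbb F_3$. Fix a block length $b\le n$, and let $Z=\{0,1\}^b$ and $m=\lfloor n/b\rfloor$. We split $x$ into consecutive blocks $x^{(1)},\dots,x^{(m)}\in Z$ and ignore any remaining variables.

Let $\Gamma$ be the group of all maps from $Z$ to the permutations of $\Sigma$, under pointwise composition. A sequence $g_1,\dots,g_m\in\Gamma$ defines the function
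$$F(x)=\big(g_m(x^{(m)})\circ\cdots\circ g_1(x^{(1)})\big)(0)\in\Sigma.$$
The associated Boolean function $f$ is the first coordinate of $F$ when $\Sigma=\mathbb F_2^2$. It is the indicator of $F=0$ when $\Sigma=\mathbb F_3$.

**Definition 5.1** *Let $\mu_1,\mu_2,\nu$ be distributions on $\Gamma$, where $\nu$ is invariant under taking inverses. Let $\mu$ be the mixture, with equal weights, of $\mu_1$, $\mu_2$ and the point mass at the identity.*

- *In the distribution $\mathcal Y$, the elements $g_1,\dots,g_m$ are drawn independently from $\mu$.*
- *In the distribution $\mathcal N$, we also draw $t\in[m]$ and $\eta\sim\nu$ independently, and replace $g_t$ by $g_t\eta$.*

A tuple $(z^1,\dots,z^q)\in Z^q$ defines an action of $\Gamma$ on $\Sigma^q$, given by $(gs)_j=g(z^j)(s_j)$. This induces a unitary action on vectors $v\in\mathbb C^{\Sigma^q}$, given by $(gv)(s)=v(g^{-1}s)$. For a distribution $\lambda$ on $\Gamma$ put
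$$\mathcal E_\lambda(v)=\mathbb E_{g\sim\lambda}\|gv-v\|^2,$$
where the norm is Euclidean.

**Definition 5.2** *The pair $(\mu_1,\mu_2)$* $K$-dominates $\nu$ for $q$ queries *if, for every tuple in $Z^q$ and every $v$,*
$$\mathcal E_\nu(v)\le K\big(\mathcal E_{\mu_1}(v)+\mathcal E_{\mu_2}(v)\big).$$

**Claim 5.1** *Suppose that $(\mu_1,\mu_2)$ $K$-dominates $\nu$ for $q$ queries. For every adaptive algorithm that makes $q$ queries to $F$, the acceptance probabilities under $\mathcal Y$ and $\mathcal N$ differ by at most $25Kq/m$.*

**Proof:** We may assume that the algorithm is a deterministic decision tree of depth exactly $q$. Each sequence of answers $\tau\in\Sigma^q$ then determines a sequence of $q$ queries. Let $S_t(\tau)\in\Sigma^q$ be the vector of states that these queries reach after $t$ blocks. The actual sequence of answers $T$ equals $\tau$ if and only if $S_m(\tau)=\tau$.

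*The answers reveal little about a typical block.* Draw $g_1,\dots,g_m$ as in $\mathcal Y$, and let $X_t=(T,S_t(T))$. Measuring mutual information in nats, define
$$\kappa_t=I(g_t;X_{t-1})+I(g_t;X_t).$$
The variable $X_{t-1}$ is determined by $T$ and $g_{<t}$. The variable $X_t$ is determined by $T$ and $g_{>t}$, since we can start from $S_m(T)=T$ and invert the last $m-t$ blocks. As the $g_i$ are independent,
$$\kappa_t\le I(g_t;T\mid g_{<t})+I(g_t;T\mid g_{>t}).$$
Applying the chain rule in each direction gives
$$\sum_{t=1}^m\kappa_t\le2H(T)\le2q\ln4.\tag{2}$$

*Little information implies almost invariance.* Fix $t$. Let $\Gamma$ act on pairs $\omega=(\tau,s)\in\Sigma^q\times\Sigma^q$ by fixing $\tau$ and acting on $s$ through the $t$-th blocks of the queries determined by $\tau$. Then $X_t=g_tX_{t-1}$.

Let $\alpha,\beta$ be the distributions of $X_{t-1},X_t$, and let $\alpha_g,\beta_g$ be these distributions conditioned on $g_t=g$. Taking square roots entrywise, we have $\sqrt{\beta_g}=g\sqrt{\alpha_g}$. Put $v=\sqrt\alpha$, which is a unit vector. The standard inequality $\|\sqrt P-\sqrt Q\|^2\le D_{\rm KL}(P\|Q)$ gives
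$$\mathbb E_{g\sim\mu}\|gv-\sqrt\beta\|^2\le2\,\mathbb E\|\sqrt\alpha-\sqrt{\alpha_g}\|^2+2\,\mathbb E\|\sqrt{\beta_g}-\sqrt\beta\|^2\le2\kappa_t.$$

For independent $g,g'\sim\mu$, the quantity $\mathbb E\|gv-g'v\|^2$ is twice the variance of $gv$, and so is at most $4\kappa_t$. Keeping only the cases in which exactly one of $g,g'$ comes from the identity component of the mixture, we get
$$\tfrac29\big(\mathcal E_{\mu_1}(v)+\mathcal E_{\mu_2}(v)\big)\le4\kappa_t.$$
We now apply domination to $v(\tau,\cdot)$ for each $\tau$, and sum over $\tau$:
$$\mathcal E_\nu(v)\le18K\kappa_t.\tag{3}$$

*Almost invariance hides the insertion.* For $\omega=(\tau,s)$, let $p(\omega)=\Pr[S_{t-1}(\tau)=s]$. Let $h(\omega)$ be the probability that $g_t,\dots,g_m$ carry $s$ to $\tau$ on the queries determined by $\tau$. By independence, $\alpha(\omega)=p(\omega)h(\omega)$.

Fix $\tau$, and let the following sums range over the pairs $\omega$ with first component $\tau$. The probability of the answers $\tau$ under $\mathcal Y$, and their probability when $g_t$ is replaced by $g_t\eta$, are respectively
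$$P(\tau)=\sum_\omega p(\omega)h(\omega)\qquad\text{and}\qquad P_\eta(\tau)=\sum_\omega p(\omega)h(\eta\omega).$$
Define
$$C_\eta(\tau)=\sum_\omega v(\omega)v(\eta\omega)=\sum_\omega\sqrt{p(\omega)h(\omega)p(\eta\omega)h(\eta\omega)}.$$
The inequality of arithmetic and geometric means, applied to two different pairings of the four factors, gives
$$C_\eta(\tau)\le P(\tau)\qquad\text{and}\qquad C_\eta(\tau)\le\tfrac12\big(P_\eta(\tau)+P_{\eta^{-1}}(\tau)\big).$$
Since $\nu$ is invariant under inverses, $\mathbb E_\eta C_\eta\le\min(P,\mathbb E_\eta P_\eta)$ pointwise. The statistical distance between $P$ and $\mathbb E_\eta P_\eta$ is therefore at most
$$1-\mathbb E_\eta\sum_\tau C_\eta(\tau)=1-\mathbb E_\eta\langle\eta v,v\rangle=\tfrac12\mathcal E_\nu(v)\le9K\kappa_t,$$
by (3). Averaging over $t$ and using (2) gives the bound $18\ln4\cdot Kq/m\le25Kq/m$. ■

**Corollary 5.4** *Suppose that $f$ always belongs to $\mathcal B_w$ under $\mathcal Y$, and is $\epsilon$-far from a class $\mathcal C$ with probability at least $9/10$ under $\mathcal N$. If a $q$-query algorithm distinguishes $\mathcal B_w$ from the functions $\epsilon$-far from $\mathcal C$, and $(\mu_1,\mu_2)$ $K$-dominates $\nu$ for $q$ queries, then $Kq\ge m/100$.*

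**Proof:** A query to $f$ can be answered with a query to $F$. The algorithm accepts with probability at least $2/3$ under $\mathcal Y$, and at most $\frac9{10}\cdot\frac13+\frac1{10}$ under $\mathcal N$. The difference exceeds $1/4$. ■

In all our constructions the inserted element is a *translation*. That is, we identify a function $\eta:Z\to\Sigma$ with the element of $\Gamma$ that maps $s$ to $s+\eta(z)$ on input $z$.

The translations form an abelian subgroup $N$ of $\Gamma$. Hence $\mathbb C^{\Sigma^q}$ is the orthogonal sum, over the characters $\chi$ of $N$, of the spaces
$$\mathcal H_\chi=\{v:\ \eta v=\chi(\eta)v\text{ for all }\eta\in N\}.$$
Write $v=\sum_\chi v_\chi$ accordingly. For every distribution $\lambda$ on $N$,
$$\mathcal E_\lambda(v)=\sum_\chi c_\lambda(\chi)\|v_\chi\|^2,\qquad\text{where }\ c_\lambda(\chi)=\mathbb E_{\eta\sim\lambda}|\chi(\eta)-1|^2.\tag{4}$$
If $\lambda$ is uniform on a subgroup, then $c_\lambda(\chi)$ is 0 when $\chi$ is trivial on that subgroup, and 2 otherwise.

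**Claim 5.2** *Let $\nu$ be uniform on $N$. Let $\theta=1/2$ if $\Sigma=\mathbb F_2^2$, and $\theta=1/3$ if $\Sigma=\mathbb F_3$. For every $\epsilon<\theta$ there is a constant $C$ such that, if $b=2\lceil\log W\rceil+C$, then under $\mathcal N$ the function $f$ is $\epsilon$-far from $\mathcal C_W$ with probability at least $9/10$.*

**Proof:** Fix $t$ and $g_1,\dots,g_m$. After the variables outside block $t$ are fixed, $f$ becomes the indicator of the event $g_t(z)(s+\eta(z))\in A$, for some $s\in\Sigma$ and some $A\subseteq\Sigma$ of size $\theta|\Sigma|$. There are at most 24 pairs $(s,A)$.

For each pair, the $2^b$ values of this indicator are independent bits of mean $\theta$. Each disagrees with any prescribed value with probability at least $\theta$. By Hoeffding's inequality, the indicator is within distance $\epsilon$ of a given function with probability at most $\exp(-2(\theta-\epsilon)^22^b)$.

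The number of functions of $b$ variables in $\mathcal C_W$ is $\exp(O(Wb\log(Wb)))=\exp(O(b^22^{b/2}))$. For large $C$, a union bound shows that with probability at least $9/10$ all restrictions of $f$ to block $t$ are $\epsilon$-far from $\mathcal C_W$. Since $\mathcal C_W$ is closed under fixing variables, $f$ is then $\epsilon$-far from $\mathcal C_W$ as well. ■

### 5.2 A Lower Bound for Width Four

Let $\Sigma=\mathbb F_2^2$ and $[u,s]=u_1s_2+u_2s_1$. Thus $[u,s]=1$ exactly when $u$ and $s$ are distinct and nonzero. For $u\ne0$ let
$$R_u(s)=s+[u,s]u.$$
This linear map fixes $0$ and $u$ and swaps the other two states. In particular it preserves $[\cdot,\cdot]$. We use the following distributions.

- $\mu_1$ is uniform on the constant translations.
- $\mu_2$ chooses a random $u\ne0$ and a random $a\in\mathbb F_2^b$, and sets $g(z)=R_u^{\,a\cdot z}$.
- $\nu$ is uniform on $N$.

An element drawn from $\mu_2$ is computed by applying $R_u$ whenever a bit with $a_iz_i=1$ is read. Hence $f\in\mathcal B_4$ under $\mathcal Y$.

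**Claim 5.3** *For all $b$ and $q$, the pair $(\mu_1,\mu_2)$ $72$-dominates $\nu$ for $q$ queries.*

To prove this, we assign a level to every nontrivial character. The constant translations detect the characters of level 0, and $\mu_2$ pushes the other characters towards level 0.

**Proof:** Index the characters of $N$ by functions $\phi:Z\to\Sigma$, where
$$\chi_\phi(\eta)=(-1)^{\sum_z[\phi(z),\eta(z)]},$$
and write $\mathcal H_\phi$ and $v_\phi$ for the corresponding spaces and components. For $I\subseteq[b]$ let
$$\phi_I=\sum_{z\in Z}\Big(\prod_{i\in I}z_i\Big)\phi(z)\in\Sigma.$$
The monomials span all functions from $Z$ to $\mathbb F_2$, so every $\phi\ne0$ has some $\phi_I\ne0$. Define the *level* $\ell(\phi)$ to be the least size of such a set $I$.

Let $M=\sum_{\phi\ne0}\|v_\phi\|^2$, and let $M_0$ be the part of this sum that comes from level 0. The character $\chi_\phi$ is nontrivial on the constant translations exactly when $\phi_\emptyset\ne0$. So by (4),
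$$\mathcal E_\nu(v)=2M\qquad\text{and}\qquad\mathcal E_{\mu_1}(v)=2M_0.\tag{5}$$

Let $g(z)=R_u^{\,a\cdot z}$, and define $(g\phi)(z)=g(z)(\phi(z))$. The element $g^{-1}\eta g$ is the translation by $g(z)^{-1}(\eta(z))$. Since $g(z)$ preserves the form, $\chi_\phi(g^{-1}\eta g)=\chi_{g\phi}(\eta)$. Hence $g$ maps $\mathcal H_\phi$ onto $\mathcal H_{g\phi}$. Moreover, $(g\phi)(z)=\phi(z)+(a\cdot z)[u,\phi(z)]u$, and therefore
$$(g\phi)_I=\phi_I+\Big(\sum_{i=1}^ba_i\,[u,\phi_{I\cup\{i\}}]\Big)u.\tag{6}$$

Fix $\phi\ne0$ and a set $J$ of size $\ell(\phi)$ with $\phi_J\ne0$. For $g\sim\mu_2$ we have the following two bounds.

1. *If $\ell(\phi)\ge1$, then $\Pr[\ell(g\phi)<\ell(\phi)]\ge1/3$.* Choose $j\in J$ and let $I=J\setminus\{j\}$, so that $\phi_I=0$. With probability $2/3$ we have $u\ne\phi_J$, and then the coefficient of $a_j$ in (6) is 1. In that case $(g\phi)_I\ne0$ with probability $1/2$.

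2. *Always, $\Pr[\ell(g\phi)>\ell(\phi)]\le1/6$.* This event requires $(g\phi)_J=0$. By (6), we then need $u=\phi_J$, which has probability $1/3$. We also need a linear form in $a$ to equal 1, which given $u$ has probability at most $1/2$.

Let $P_g^\downarrow$ be the orthogonal projection onto the sum of the spaces $\mathcal H_\phi$ with $\phi\neq0$ and $\ell(g\phi)<\ell(\phi)$. Define $P_g^\uparrow$ in the same way, with $\ell(g\phi)>\ell(\phi)$. The two bounds give
$$\mathbb E\|P^\downarrow_gv\|^2\ge\frac{M-M_0}3\qquad\text{and}\qquad\mathbb E\|P^\uparrow_gv\|^2\le\frac M6.$$

Since $g$ is an involution, it exchanges the two sets of characters. Thus $gP_g^\downarrow=P_g^\uparrow g$, and
$$\|P_g^\downarrow v\|=\|P_g^\uparrow gv\|\le\|P_g^\uparrow v\|+\|gv-v\|.$$
Square this inequality, use $(x+y)^2\le\frac32x^2+3y^2$, and take expectations:
$$\frac{M-M_0}3\le\frac M4+3\,\mathcal E_{\mu_2}(v).$$
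Hence $M\le4M_0+36\,\mathcal E_{\mu_2}(v)$. By (5), $\mathcal E_\nu(v)\le4\,\mathcal E_{\mu_1}(v)+72\,\mathcal E_{\mu_2}(v)$. ■

**Proof of Theorem 5.1:** Choose $b=O(\log W)$ as in Claim 5.2. Since $W\le2^{n/20}$ and $n$ is large, $b\le n$. Corollary 5.4 and Claim 5.3 give $q\ge\lfloor n/b\rfloor/7200=\Omega(n/\log W)$. ■

### 5.3 Lower Bounds for Width Three

Let $\Sigma=\mathbb F_3$, and let $\zeta$ be a primitive complex cube root of unity. A function $\sigma:Z\to\{\pm1\}\subseteq\mathbb F_3$ defines a *sign change*, the element of $\Gamma$ that maps $s$ to $\sigma(z)s$. In both constructions below, $\mu_1$ is a distribution on translations and $\mu_2$ is a distribution on sign changes.

For independent $\xi\sim\mu_1$ and $\sigma\sim\mu_2$, the group element $\sigma\xi\sigma$ is the translation by $\sigma(z)\xi(z)$. Let $\rho$ be its distribution.

**Claim 5.4** *Suppose that for every tuple in $Z^q$, every character with $\mathcal H_\chi\ne0$ satisfies $c_\nu(\chi)\le K'c_\rho(\chi)$. Then $(\mu_1,\mu_2)$ $5K'$-dominates $\nu$ for $q$ queries.*

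**Proof:** By (4), $\mathcal E_\nu\le K'\mathcal E_\rho$. The triangle inequality gives $\|\sigma\xi\sigma v-v\|\le\|\xi v-v\|+2\|\sigma v-v\|$. By Cauchy–Schwarz, $\mathcal E_\rho\le5(\mathcal E_{\mu_1}+\mathcal E_{\mu_2})$. ■

**Proof of Theorem 5.2, Item 1:** Let $\mu_1$ be uniform on the constant translations, let $\mu_2$ be the sign change $(-1)^{a\cdot z}$ for a random $a\in\mathbb F_2^b$, and let $\nu$ be uniform on $N$. Then $f\in\mathcal B_3$ under $\mathcal Y$.

A nontrivial character has the form $\chi(\eta)=\zeta^{\sum_z\phi(z)\eta(z)}$, where $\phi:Z\to\mathbb F_3$ has nonempty support $U$. Translations that vanish at $z^1,\dots,z^q$ act trivially, so $\mathcal H_\chi\ne0$ implies $|U|\le q$. Let $\hat\phi(a)=\sum_z\phi(z)(-1)^{a\cdot z}\in\mathbb F_3$. Then $c_\rho(\chi)=2\Pr_a[\hat\phi(a)\ne0]$.

The standard uncertainty principle bounds this probability from below by $1/|U|$. We recall the argument. The matrix $((-1)^{a\cdot z})_{z,a}$ is invertible over $\mathbb F_3$, so there is a set $L$ of $|U|$ columns for which the $U\times L$ submatrix is invertible. Shifting $L$ only changes the signs of rows. Hence every shift of $L$ contains a point where $\hat\phi\ne0$, and averaging over the shifts gives the bound.

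Thus $c_\nu(\chi)=2\le q\,c_\rho(\chi)$, and Claim 5.4 gives $K=5q$. With $b$ as in Claim 5.2, Corollary 5.4 gives $q^2\ge m/500$. ■

For Item 2 we insert a more structured function. Let $b=2r$, and put $y_i=(-1)^{z_i}\in\mathbb F_3$.

- $\mu_1$ is the translation by $\sum_{j=1}^{2r}a_jy_j$, for a random $a\in\mathbb F_3^{2r}$.
- $\mu_2$ is the sign change $y_i$, for a random $i\in[2r]$.
- $\nu$ is the translation by $\pm\sum_{i=1}^ry_iy_{\pi(i)}$, with a random sign and a random bijection $\pi:[r]\to\{r+1,\dots,2r\}$.

Again $f\in\mathcal B_3$ under $\mathcal Y$, and $\nu$ is invariant under inverses.

**Claim 5.5** *For every $q$, the pair $(\mu_1,\mu_2)$ $8\sqrt r$-dominates $\nu$ for $q$ queries.*

**Proof:** Fix $\chi$. Call an index $i\in[2r]$ *active* if $\chi(y_iy_j)\ne1$ for some $j$, and let $k$ be the number of active indices. Given $i$, the distribution $\rho$ is uniform on the subgroup generated by the translations $y_iy_j$ for $j\in[2r]$. Hence $c_\rho(\chi)=k/r$.

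For $\eta\sim\nu$, we can have $\chi(\eta)\ne1$ only if $\pi$ matches two active indices. There are at most $k^2/4$ pairs of active indices with one index in each half, and each is matched with probability $1/r$. Since $|\zeta-1|^2=3$,
$$c_\nu(\chi)\le3\min\left(1,\frac{k^2}{4r}\right)\le\frac{3k}{2\sqrt r}=\frac32\sqrt r\,c_\rho(\chi).$$
Now apply Claim 5.4. ■

**Claim 5.6** *Let $\gamma=(\sqrt3/2)^r$. Under $\mathcal N$, the distance from $f$ to $\mathcal B_W$ is always at least $1/3-2W\gamma$.*

**Proof:** It suffices to prove the bound for each restriction $f'$ of $f$ to block $t$. Such a restriction is the indicator of $G(z)=0$, where
$$G(z)=\eta(z)+s-g_t(z)^{-1}(s')$$
for some states $s,s'$. For each of the three types of $g_t$, the difference $G-\eta$ is the sum of a function of the first half of $z$ and a function of the second half.

View $\zeta^{G}$ as a matrix whose rows and columns are indexed by the two halves. Up to permuting columns, and multiplying rows and columns by scalars of modulus 1, it is the $r$-th tensor power of
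$$\begin{pmatrix}\zeta&\bar\zeta\\ \bar\zeta&\zeta\end{pmatrix}.$$
This $2\times2$ matrix has singular values $1$ and $\sqrt3$. So for every combinatorial rectangle $Q$,
$$\big|\mathbb E[1_Q\,\zeta^{\pm G}]\big|\le4^{-r}\cdot2^r\cdot3^{r/2}=\gamma.$$
Since $f'=(1+\zeta^G+\zeta^{-G})/3$, we get $|\mathbb E[1_Q(f'-1/3)]|\le2\gamma/3$.

If $h$ has width $W$, then $h^{-1}(1)$ is a disjoint union of at most $W$ rectangles, one for each state at the middle of the block. Therefore
$$d(f',h)=\mathbb Ef'+\mathbb Eh-2\,\mathbb E[f'h]\ \ge\ \frac13+\frac13\mathbb Eh-\frac23(2W+1)\gamma\ \ge\ \frac13-2W\gamma.\qquad■$$

**Proof of Theorem 5.2, Item 2:** Take $r=\lceil5\log W\rceil+C$. Since $(\sqrt3/2)^5<1/2$, a large enough constant $C$ gives $2W\gamma<1/3-\epsilon$. By Claim 5.6, $f$ is then always $\epsilon$-far from $\mathcal B_W$ under $\mathcal N$. For large $n$ we have $2r\le n$, so Corollary 5.4 and Claim 5.5 give
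$$q\ge\frac{\lfloor n/(2r)\rfloor}{800\sqrt r}=\Omega\left(\frac n{\log^{3/2}W}\right).\qquad■$$
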